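# On the critical sampling time of stochastic systems with expansive drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how fast the drift of a stochastic system may grow before no sample-and-hold controller can stabilize it. We consider fully actuated systems with nondegenerate additive noise whose drift $f$ is expansive, i.e., the symmetric part of $Df$ tends to $+\infty$. These systems are stabilizable by continuous feedback and, without noise, at every sampling time $\delta$. Noise and sampling together create a barrier at growth $x\log x$, where solutions still do not explode. If $Df(x)/\log\|x\|$ tends to a matrix whose eigenvalues have positive real parts, the largest being $a$, then the critical sampling time is $1/a$. Below it, all moments can be kept bounded. Above it, the sampled state diverges almost surely under every controller. For scalar systems in the critical window, we find the exact threshold of each moment. For scalar systems with $f'\sim a\log|x|$, we also show that a policy leaving a restoring force of order $|x|^\gamma$, $\gamma>0$, survives sampling if $a\delta<1-\gamma$ and fails if $a\delta>1-\gamma$.

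## I. Introduction

A digital controller leaves the plant in open loop between two samples. For deterministic systems, one compensates by choosing the sampling time for a given bounded set of states, as in Clarke et al. [1]. Nondegenerate Brownian noise eventually pushes the state out of every bounded set, so the growth of the drift becomes decisive. Stabilization by sampled feedback was studied under linear growth by Mao [2] and in much subsequent work. Osinenko and Yaremenko [3] treated practical stabilization in mean, assuming, among other things, a bounded policy, at least quadratic decay of a Lyapunov function, and a monotone growth condition. They motivate the last condition by the need for global solutions under a held input. Non-smooth Lyapunov functions are treated in [4].

Sun et al. [5] recently removed growth conditions for coefficients vanishing at the origin, obtaining stability with high probability from a given initial state. They also gave two examples in which a particular feedback fails under sampling, one of them without explosion. Limits on the sampling time of linear stochastic systems are studied in [6], [7]. The closest work on what *no* controller can do is due to Xue and Guo [8] (see also [9]). They bounded the critical sampling time for unknown scalar drifts of linear growth, and gave a superlinear example with Brownian noise that cannot be stabilized at any sampling rate. To our knowledge, the growth at which a known system ceases to be stabilizable has not been determined.

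We study this question for the systems

$$
dX_t=(f(X_t)+U_t)\,dt+\sigma\,dW_t,\qquad X_0=x_0, \tag{1}
$$

where $X_t,U_t\in\mathbb R^n$, $f\in\mathcal C^1(\mathbb R^n,\mathbb R^n)$, $\sigma$ is an invertible matrix, and $W$ is a standard $n$-dimensional Brownian motion. The drift is known and the input is unconstrained.

**Contribution.** For expansive drift and isotropic noise, Theorem 1 places the barrier at the slope

$$
\delta^{-1}\big(\log\|x\|+\tfrac12\log\log\|x\|+\mathrm{const}\big).
$$

Its constants are exact for $n=1$. In particular, global existence of solutions does not suffice for stabilizability at a fixed sampling time. Theorem 2 gives the critical sampling time when $Df(x)/\log\|x\|$ converges to a matrix with spectrum in the open right half-plane. The negative parts of both theorems allow arbitrary memory and randomization. Theorem 3 concerns fixed policies for scalar systems with logarithmic slope. Policies with slow decay recover the ideal noise floor as $\delta\to0$, whereas the policy that makes the ideal loop linear and stable fails for every $\delta$.

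**Notation**: $\mathcal B_r(x)$ is the closed ball of radius $r$ about $x$. Minimum and maximum are written $\wedge,\vee$. The vector $\xi$ is standard Gaussian in $\mathbb R^n$. Positive constants $c,C$ may change between lines and do not depend on the state or the input. Unless stated otherwise, asymptotic notation refers to $\|x\|\to\infty$.

**Abbreviations**: S&H stands for "sample-and-hold", a.s. for "almost surely".

## II. Preliminaries

Let $W$ be a Brownian motion for a filtration $\{\mathcal F_t\}$ satisfying the usual conditions. After an explosion, if there is one, put $\|X_t\|=\infty$.

**Definition 1 ($\delta$-control).** A $\delta$-control is an input that equals an $\mathcal F_{k\delta}$-measurable vector on each interval $[k\delta,(k+1)\delta)$. A Markov policy $\mu$ in S&H mode uses the vectors $\mu(X_{k\delta})$.

**Definition 2 (Stabilization and divergence).** A policy in S&H mode *stabilizes (1) in $p$-th mean* if $\limsup_{t\to\infty}\mathbb E\|X_t\|^p$ is bounded by a constant independent of $x_0$. A $\delta$-control *diverges* if $\|X_{k\delta}\|\to\infty$ a.s.

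**Definition 3 (Expansive drift).** Let $\lambda_-(x)$ and $\lambda_+(x)$ be the smallest and largest eigenvalues of $\frac12(Df(x)+Df(x)^\top)$. The drift is *expansive* if $\lambda_-(x)\to\infty$.

**Remark 1.** For $n=1$, this means $f'(x)\to+\infty$. Expansive drifts violate the monotone condition of [3]. Nevertheless, the continuously applied policy $-f(x)-x$ turns (1) into a stable linear system. We will also see that, without noise, one held input steers any state to the origin in one step.

**Definition 4 (Amplification factors).** For $\sigma=\sigma_0I$, $\sigma_0>0$, define $\kappa_\pm\in[0,\infty]$ by

$$
\kappa_-=\sigma_0\sqrt{\tfrac\delta2}\,\liminf_{\|x\|\to\infty}\frac{e^{\delta\lambda_-(x)}}{\|x\|\sqrt{\log\|x\|}},\qquad
\kappa_+=\sigma_0\sqrt{\tfrac\delta2}\,\limsup_{\|x\|\to\infty}\frac{e^{\delta\lambda_+(x)}}{\|x\|\sqrt{\log\|x\|}}.
$$

Put $m_p=(\mathbb E\|\xi\|^p)^{1/p}$ for $p>0$, and $m_0=\exp\mathbb E\log\|\xi\|=\lim_{p\downarrow0}m_p$.

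**Remark 2.** The informal meaning is as follows. A held input creates a strongly repelling equilibrium. To avoid overshooting, the controller must place it so close to the current state $x$ that the trajectory lingers there for almost the whole step. Meanwhile, the slope $\lambda$ at $x$ amplifies the noise to size $\sigma_0e^{\delta\lambda}/\sqrt{2\lambda}$. The factors $\kappa_\pm$ compare this size with $\|x\|$.

**Definition 5 (Gauge).** A *gauge* is a nondecreasing function $\ell:[0,\infty)\to\mathbb R$ such that, for some $K>0$,

$$
\ell(R)-\ell(r)\le K\log(R/r),\qquad 0<r\le R.
$$

Where $\ell(r)>0$, write $s(r)=e^{\delta\ell(r)}/\sqrt{2\ell(r)}$.

## III. Main theorem

**Theorem 1 (Growth barrier).** *Let $f$ be expansive, $\sigma=\sigma_0I$, and $\delta,p>0$.*

1. *If $\kappa_+m_p<1$, there is a Markov policy, independent of $p$, whose S&H mode satisfies*
$$
\mathbb E\|X_t\|^p\le C\big(1+e^{-ct}\|x_0\|^p\big)\quad\text{for all }t\ge0,\ x_0\in\mathbb R^n. \tag{2}
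$$
2. *If $\kappa_-m_p>1$, then $\mathbb E\|X_{k\delta}\|^p\to\infty$ for every $x_0$ and every $\delta$-control.*
3. *If $\kappa_-m_0>1$, then every $\delta$-control diverges from every $x_0$.*

*Proof.* We first collect six facts about a single step and then use them to estimate the law of the next sample.

**Settings.** This part holds for every invertible $\sigma$. We consider (1) on $[0,\delta]$ with a deterministic initial state $x$ and a constant input $u$. Conditioning on $\mathcal F_{k\delta}$ transfers the estimates to every step.

*(S1) Secant slopes.* Put

$$
g(y,y')=\frac{\langle f(y')-f(y),y'-y\rangle}{\|y'-y\|^2},\qquad g(y,y)=\lambda_-(y).
$$

This number lies between the averages of $\lambda_-$ and $\lambda_+$ over the segment $[y,y']$.

Let $R=\|y\|\vee\|y'\|>0$, say $R=\|y\|$. At most a fraction $4\theta$ of the segment lies in $\mathcal B_{\theta R}(0)$. Indeed, the component of $y+t(y'-y)$ along $y$ is $R(1-t\beta)$ for some $\beta\ge0$. For $\theta<1/2$, the condition $|1-t\beta|\le\theta$ with $t\le1$ forces $\beta\ge1/2$ and confines $t$ to an interval of length $2\theta/\beta$.

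Taking $\theta=1/8$ gives

$$
g(y,y')\ge\omega(R),\qquad \omega(R):=\tfrac12\inf_{\|x\|\ge R/8}\lambda_-(x)+\tfrac12\inf_{\mathbb R^n}\lambda_-. \tag{3}
$$

The function $\omega$ is nondecreasing and tends to infinity. Also, the average of $\log(R/\|\cdot\|)$ over the segment is at most $\int_0^\infty(1\wedge4e^{-v})\,dv<3$. Thus, if $\lambda_-\ge\ell(\|\cdot\|)$ for a gauge $\ell$, then

$$
g(y,y')\ge\ell(R)-3K. \tag{4}
$$

Both bounds are trivial for $R=0$.

*(S2) Reference trajectories.* By (3), the field $f+u$ points outward on large spheres. Brouwer's theorem gives $z$ with $u=-f(z)$. Let $y_t=y_t^z$ solve

$$
\dot y_t=f(y_t)-f(z),\qquad y_\delta=0.
$$

Since $\frac d{dt}\|y_t-z\|^2\ge2\omega(\|z\|)\|y_t-z\|^2$, this solution exists on $[0,\delta]$, and

$$
\|y_t-z\|\le\|z\|\,e^{-\omega(\|z\|)(\delta-t)}. \tag{5}
$$

The continuous map $z\mapsto y_0^z$ therefore equals $z+o(\|z\|)$ at infinity. It is proper, and it is onto by Brouwer's theorem again. Let $z(x)$ be the lexicographically smallest solution of $y_0^z=x$. This function is Borel and locally bounded, and $z(x)=x+o(\|x\|)$. We call $\mu_\delta(x)=-f(z(x))$ the *deadbeat policy*.

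For an arbitrary $u=-f(z)$, put $D_t=X_t-y_t$ and $g_t=g(y_t,X_t)$. Then $D_\delta=X_\delta$, and up to explosion,

$$
d\|D_t\|^2=\big(2g_t\|D_t\|^2+\operatorname{tr}\sigma\sigma^\top\big)dt+2\|D_t\|\,dM_t, \tag{6}
$$

$$
d\|D_t\|\ge g_t\|D_t\|\,dt+dM_t. \tag{7}
$$

Here $dM_t=\langle\hat D_t,\sigma\,dW_t\rangle$ with $\hat D_t=D_t/\|D_t\|$. We take $\hat D_t$ to be a fixed unit vector after explosion and on the Lebesgue-null set of times when $D_t=0$. Inequality (7) follows from Itô's rule and convexity of the norm. The rate of the quadratic variation of $M$ lies between $\|\sigma^{-1}\|^{-2}$ and $\|\sigma\|^2$.

*(S3) Escape.* Let $r>0$ satisfy $w:=\omega(r/4)\ge0$, and let $\tau$ be a stopping time. On $\{\tau\le\delta,\ \|D_\tau\|\ge r\}$,

$$
\mathbb P\Big[\|X_\delta\|\ge\tfrac r2e^{w(\delta-\tau)}\,\Big|\,\mathcal F_\tau\Big]\ge1-e^{-r^2/(8\delta\|\sigma\|^2)}. \tag{8}
$$

Indeed, as long as $\|D_t\|\ge r/2$, we have $g_t\ge w$ by (3). Hence, by (7),

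$$
e^{-w(t-\tau)}\|D_t\|\ge r+\int_\tau^te^{-w(v-\tau)}dM_v.
$$

By the exponential martingale inequality, the integral stays above $-r/2$ with at least the stated probability. On that event, $\|D_t\|$ never falls to $r/2$, which proves (8).

Moreover, for every $R$,

$$
\inf_{x,u}\mathbb P\big[\|X_\delta\|\ge R\big]>0. \tag{9}
$$

To see this, take $r\ge2R$ as above. If $\|D_t\|<r$ throughout $[0,\delta]$, then (7) gives $\sup_{t\le\delta}M_t\le r(1+\delta|\omega(0)|)$. By a time change, $M$ exceeds this level with a probability bounded below uniformly in $x,u$. Now apply (8) at the first time when $\|D_t\|\ge r$.

*(S4) Lingering.* Suppose that $\liminf\lambda_-(x)/\log\|x\|>0$. Fix $0<\eta<\delta\wedge\frac18$ and put

$$
\tau=\inf\{t\le\delta-\eta:\|D_t\|\ge\eta\|x\|\},\qquad G=\{\tau=\infty\}.
$$

Since $\omega(r)\ge c\log r$ for large $r$, (8) with $r=\eta\|x\|$ yields $\varepsilon>0$ such that, for large $\|x\|$ and every $u$,

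$$
\mathbb P\big[G^c,\ \|X_\delta\|\le\|x\|^{1+\varepsilon}\big]\le e^{-c\|x\|^2}. \tag{10}
$$

If $\tau>0$, then $\|y_0^z-x\|<\eta\|x\|$. This forces $\|z\|\to\infty$, uniformly over such inputs. By (5), $y_t=z+o(\|z\|)$ uniformly for $t\le\delta-\eta$. Consequently, for large $\|x\|$ and $\tau>0$,

$$
\|z\|\ge\tfrac12\|x\|,\qquad X_t,y_t\in\mathcal B_{3\eta\|x\|}(x)\quad\text{for }t\le\tau\wedge(\delta-\eta). \tag{11}
$$

*(S5) A test for divergence.* Put $V(x)=(1\vee\|x\|)^{-q}$ with $q>0$, and $V=0$ after explosion. Suppose that, for some $\theta\in(0,1)$ and $R\ge1$,

$$
\mathbb EV(X_\delta)\le\theta V(x) \tag{12}
$$

whenever $\|x\|\ge R$ and $u$ is an input that the controller may use at $x$. Then the control diverges.

Indeed, suppose $\|X_{j\delta}\|\ge2^{1/q}R$. The sequence $\theta^{j-k}V(X_{k\delta})$, $k\ge j$, stopped when $\|X_{k\delta}\|<R$, is a nonnegative supermartingale. It starts at or below $R^{-q}/2$ and is at least $R^{-q}$ when stopped. So with conditional probability at least $1/2$ it is never stopped, and then its convergence forces $V(X_{k\delta})\to0$. By (9), the conditional probability of divergence given $\mathcal F_{k\delta}$ is thus bounded below uniformly in $k$. Lévy's zero-one law proves the claim.

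In particular, (12) holds with $q=\varepsilon/2$ if, for some $\varepsilon>0$ and all large $\|x\|$,

$$
\mathbb P\big[\|X_\delta\|\le\|x\|^{1+\varepsilon}\big]\le\|x\|^{-\varepsilon}. \tag{13}
$$

*(S6) The error of the deadbeat policy.* Suppose $\lambda_+\le\ell(\|\cdot\|)$ for a gauge $\ell\ge1$ with $s(r)=O(r)$ as $r\to\infty$. Let $u=\mu_\delta(x)$ and $z=z(x)$, so that $D_0=0$. Put $\bar x=1+\|x\|$ and $\bar\ell=\ell(\bar x)$. We claim that there is no explosion and

$$
\|D_t\|\le\Xi\,s(\bar x)\,e^{-\bar\ell(\delta-t)},\qquad t\le\delta, \tag{14}
$$

where each moment of the random variable $\Xi$ is bounded uniformly in $x$.

Let $N_t=\|D_t\|/\bar x$. By (5), $\|y_t\|\le C\bar x$, and so

$$
g_t\le\ell(\|y_t\|+\|D_t\|)\le\tilde g_t:=\bar\ell+C+K\log(1+N_t).
$$

Put $\Gamma_t=\int_0^t\tilde g_v\,dv\ge\bar\ell t$ and $Z_t=e^{-\Gamma_t}\|D_t\|$. By (6),

$$
Z_t^2\le C/\bar\ell+2\int_0^te^{-\Gamma_v}Z_v\,dM_v.
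$$

The integral has quadratic variation at most $C\sup Z^2/\bar\ell$. For $S=\sqrt{2\bar\ell}\,\sup Z$ and $q\ge1$, the Burkholder–Davis–Gundy inequality gives $\mathbb ES^{2q}\le C_q(1+\mathbb ES^q)$ for the localized process. Thus all moments of $S$ are bounded uniformly in $x$ and in the localization. Next,

$$
\|D_t\|\le CS\,s(\bar x)\,e^{-\bar\ell(\delta-t)}\exp\Big(K\int_0^t\log(1+N_v)\,dv\Big).
$$

Since $s(\bar x)\le C\bar x$, it follows that

$$
\log(1+N_t)\le\log(1+CS)+K\int_0^t\log(1+N_v)\,dv.
$$

Grönwall's inequality bounds the left side by $e^{K\delta}\log(1+CS)$. This excludes explosion and gives (14) with $\Xi=C(1+S)^C$.

Consequently, $\mathbb E\sup_{t\le\delta}\|X_t\|^p\le C\bar x^p$. If, in addition,

$$
\limsup_{\|x\|\to\infty}\|x\|^{-p}\,\mathbb E\|X_\delta\|^p<1, \tag{15}
$$

then $\mathbb E\|X_\delta\|^p\le\theta\|x\|^p+C$ for all $x$ and some $\theta<1$. Iteration gives (2).

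**S&H analysis.** Now let $\sigma=\sigma_0I$, so that $M/\sigma_0$ is a Brownian motion. We use radial comparison, an idea going back to Ikeda and Watanabe [10]. For a bounded measurable deterministic function $\lambda(t)$, let

$$
dQ_t=(2\lambda(t)Q_t+n\sigma_0^2)\,dt+2\sqrt{Q_t}\,dM_t,\qquad Q_0=0.
$$

This is the equation for the squared norm of the linear system with drift $\lambda(t)x$. Hence $\sqrt{Q_\delta}$ has the law of $\varsigma\|\xi\|$, where

$$
\varsigma^2=\sigma_0^2\int_0^\delta\exp\Big(2\int_t^\delta\lambda(v)\,dv\Big)dt. \tag{16}
$$

We have $\|D_t\|^2\ge Q_t$ up to any stopping time before which $g_t\ge\lambda(t)$. Indeed, the difference $\Delta=Q-\|D\|^2$ has quadratic variation rate at most $4\sigma_0^2|\Delta|$, so its local time at zero vanishes [11, Lemma IX.3.3]. By Tanaka's formula, the drift of $\Delta^+$ is at most $2|\lambda|\Delta^+$. Localization and Grönwall's inequality give $\Delta^+=0$. In the same way, if $D_0=0$, then $\|D_t\|^2\le Q_t$ up to any stopping time before which $g_t\le\lambda(t)$.

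For $0<\kappa<\infty$, define $\ell(r)$ for large $r$ by

$$
\sigma_0\sqrt{\delta/2}\;e^{\delta\ell(r)}=\kappa r\sqrt{\log r}.
$$

Then $\sigma_0s(r)\sim\kappa r$. If $\kappa>\kappa_+$, a suitable choice of $\ell$ on a bounded interval makes it a gauge with $\ell\ge1$ and $\lambda_+\le\ell(\|\cdot\|)$ everywhere. If $\kappa<\kappa_-$, another choice makes it a gauge with $\lambda_-\ge\ell(\|\cdot\|)$ everywhere.

*Case 1: $\kappa_+m_p<1$.* Choose $\kappa>\kappa_+$ with $\kappa m_p<1$, and use the deadbeat policy. For fixed $H>0$, put

$$
b(t)=\|z\|\big(1+e^{-\omega(\|z\|)(\delta-t)}\big)+Hs(\bar x)e^{-\bar\ell(\delta-t)},\qquad\lambda(t)=\ell(b(t)).
$$

We have $g_t\le\lambda(t)$ until $\|y_t\|+\|D_t\|$ first exceeds $b(t)$. By (5) and (14), this never happens on $\{\Xi\le H\}$. Therefore,

$$
\mathbb E\|X_\delta\|^p\le(\varsigma m_p)^p+s(\bar x)^p\,\mathbb E[\Xi^p;\ \Xi>H].
$$

The ratio $b(t)/\|x\|$ is bounded above and away from zero, and it tends to $1$ for each $t<\delta$. Thus $\int_0^\delta|\lambda(t)-\ell(\|x\|)|\,dt\to0$, and (16) gives $\varsigma\sim\sigma_0s(\|x\|)\sim\kappa\|x\|$. Taking $H$ large yields (15). This proves part 1.

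*Case 2: $\kappa_->0$.* Choose $0<\kappa'<\kappa<\kappa_-$ and apply (S4). For an input with $\tau>0$, put

$$
\lambda(t)=\begin{cases}\ell((1-3\eta)\|x\|),&t\le\delta-\eta,\\ \ell(\|y_t\|)-3K,&t>\delta-\eta.\end{cases}
$$

By (11) and (4), $g_t\ge\lambda(t)$ before $\tau\wedge\delta$. Hence $\|X_\delta\|\ge\sqrt{Q_\delta}$ on $G$.

With $w=\omega(\|x\|/2)$, (5) and (11) give $\|y_t\|\ge\frac12\|x\|(1-e^{-w(\delta-t)})$. Since $\int_0^\infty-\log(1-e^{-wv})\,dv=\pi^2/(6w)$,

$$
\int_0^\delta\big(\ell(\|x\|)-\lambda(t)\big)^+dt\le K\Big(\delta\log\frac1{1-3\eta}+4\eta+\frac{\pi^2}{6w}\Big).
$$

Fix $\eta$ small enough. Then (16) gives $\varsigma\ge\kappa'\|x\|$ for large $\|x\|$, uniformly over these inputs. For inputs with $\tau=0$, the event $G$ is empty. In both cases, (10) shows that, for large $\|x\|$, every $u$ and every $r\le\|x\|^{1+\varepsilon}$,

$$
\mathbb P\big[\|X_\delta\|\le r\big]\le\mathbb P\big[\kappa'\|x\|\|\xi\|\le r\big]+e^{-c\|x\|^2}. \tag{17}
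$$

For part 2, take $\kappa'm_p>1$. Integrating the tails in (17) and using Fatou's lemma gives

$$
\liminf_{\|x\|\to\infty}\ \inf_u\ \|x\|^{-p}\,\mathbb E\|X_\delta\|^p\ge(\kappa'm_p)^p>1.
$$

So there are $\theta>1$ and $C_0>0$ with $\mathbb E\|X_\delta\|^p-C_0\ge\theta(\|x\|^p-C_0)$ for all $x,u$. By iteration, $\mathbb E[\|X_{k\delta}\|^p\mid\mathcal F_\delta]\to\infty$ on $\{\|X_\delta\|^p>C_0\}$. This event has positive probability by (9), which proves part 2.

For part 3, take $\kappa'm_0>1$. The function $q\mapsto\mathbb E(\kappa'\|\xi\|)^{-q}$ has derivative $-\log(\kappa'm_0)<0$ at zero, so it is below $1$ for some $q\in(0,1)$. By (17),

$$
\mathbb EV(X_\delta)\le\|x\|^{-q}\,\mathbb E(\kappa'\|\xi\|)^{-q}+\|x\|^{-q(1+\varepsilon)}+e^{-c\|x\|^2}.
$$

This gives (12), and (S5) completes the proof. ∎

**Corollary 1.** *Let $\sigma=\sigma_0I$.*

*(a) Let $f(x)=\frac a2x\log(1+\|x\|^2)$, $a>0$, in any dimension. If $a\delta\le1$, one policy stabilizes (1) in every $p$-th mean. If $a\delta>1$, every $\delta$-control diverges.*

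*(b) Let $n=1$ and $\delta f'(x)=\log|x|+\frac12\log\log|x|+c_0+o(1)$ with $c_0\in\mathbb R$. Put $\chi=\delta\sigma_0^2e^{2c_0}$, and let $\gamma_E$ be Euler's constant. Each goal below is achievable if $\chi$ is below its threshold, and impossible if $\chi$ is above it.*

| Goal | Threshold |
|---|---|
| Stabilization in mean square | $2$ |
| Stabilization in mean | $\pi$ |
| Stabilization in $p$-th mean for some $p>0$ | $4e^{\gamma_E}$ |

*Above the last threshold, every $\delta$-control diverges.*

*Proof.* In (a), $\lambda_\pm=a\log\|x\|+O(1)$. So $\kappa_+=0$ if $a\delta\le1$, and $\kappa_-=\infty$ otherwise. In (b), $\kappa_\pm^2=\chi/2$, while $m_2^2=1$, $m_1^2=2/\pi$ and $m_0^2=e^{-\gamma_E}/2$. ∎

**Remark 3.** Explosion plays no role in Corollary 1. If $\|f(y)\|\le C(2+\|y\|)\log(2+\|y\|)$, Bihari's inequality gives, path by path,

$$
2+\sup_{t\le\delta}\|X_t\|\le\Big(2+\|x\|+\delta\|u\|+\sup_{t\le\delta}\|\sigma W_t\|\Big)^{\exp(C\delta)}. \tag{18}
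$$

Thus all moments are finite under any constant input. A scalar drift with $f'(x)=\log|x|\,\log\log|x|$ for large $|x|$ is also non-explosive, by Osgood's condition. It has $\kappa_-=\infty$ for every $\delta$, so it cannot be stabilized at any fixed sampling time.

**Remark 4.** Divergence through a rare excursion followed by growing overshoots is familiar from the Euler scheme [12] and from [5]. Criteria based on moments of a Gaussian multiplier occur for linear systems [6]. The new ingredient is (17), which holds for all inputs at once and is matched by the deadbeat policy when $\kappa_-=\kappa_+$. Theorem 1 does not decide the cases $\kappa_-m_p\le1\le\kappa_+m_p$, and for $n\ge2$ the two factors may well differ.

## IV. Generalizations and applications

The gap between $\kappa_-$ and $\kappa_+$ is widest when the drift expands at different rates in different directions. We now show that the fastest direction determines the critical sampling time. Let $\sigma$ be any invertible matrix, and assume that

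$$
\frac{Df(x)}{\log\|x\|}\to A,\qquad\text{all eigenvalues of }A\text{ have positive real parts}. \tag{19}
$$

Let $a$ be the largest of these real parts.

A linear change of coordinates preserves the form of (1) and replaces $A$ by a similar matrix. Fix a small $\epsilon>0$ and pass to a rescaled real Jordan form $A=\operatorname{diag}(A_1,A_2)$, where $A_1$ carries the eigenvalues with real part $a$ and $A_2$ may be absent. We can arrange that the symmetric part of $A_1$ has spectrum in $[a-\epsilon,a+\epsilon]$, and that of $A_2$ in $[2\epsilon,a-3\epsilon]$. Then, for large $\|x\|$,

$$
\epsilon\log\|x\|\le\lambda_-(x)\le\lambda_+(x)\le(a+2\epsilon)\log\|x\|.
$$

In particular, $f$ is expansive in these coordinates.

If $a\delta<1$, take $(a+2\epsilon)\delta<1$. Then (S6) applies with $\ell(r)=(a+2\epsilon)\log(r\vee r_1)$ for a large $r_1$. Since $s(r)=o(r)$, (14) implies (15), and hence (2), for every $p$.

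If $a\delta>1$, choose $\epsilon,\eta$ so that $\beta T>1$, where $\beta=a-2\epsilon$ and $T=\delta-\eta$. We bound the probability of the event $G$ from (S4) by means of an indefinite quadratic form, a standard device in dominance analysis [13]. With $J=\operatorname{diag}(I,-I)$,

$$
\langle Jv,Av\rangle\ge\beta\langle Jv,v\rangle+\epsilon\|v\|^2.
$$

Put $\Lambda=\log\|x\|$. On $\mathcal B:=\mathcal B_{\|x\|/2}(x)$, we have $Df=\Lambda(A+o(1))$. Thus, for large $\|x\|$,

$$
\langle Jv,Df(y)v\rangle\ge\beta\Lambda\langle Jv,v\rangle,\qquad y\in\mathcal B,\ v\in\mathbb R^n. \tag{20}
$$

Choose a unit vector $v_0$ such that $\sigma v_0$ lies in the first block. Put

$$
t_0=\Lambda^{-2},\qquad\zeta=\Lambda\langle v_0,W_{t_0}\rangle,\qquad W'_t=W_t-\zeta\Lambda\,(t\wedge t_0)\,v_0.
$$

Then $\zeta$ is standard Gaussian and independent of $W'$. Since the noise is additive, we may fix $W'$ and solve (1) pathwise for each value of $\zeta$.

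Suppose that two values $\zeta,\zeta'$ both keep the solution in $\mathcal B$ until time $T$. The difference $\Delta$ of the two solutions satisfies

$$
\dot\Delta_t=\bar A_t\Delta_t+(\zeta-\zeta')\Lambda\,\sigma v_0\,\mathbf 1_{\{t<t_0\}},\qquad\Delta_0=0,
$$

where $\bar A_t$ is an average of $Df$ over a segment in $\mathcal B$. Since $t_0\sup_t\|\bar A_t\|\to0$, we get $\Delta_{t_0}=(\zeta-\zeta')\Lambda^{-1}(\sigma v_0+o(1))$. Applying (20) on $[t_0,T]$ gives

$$
\|x\|^2\ge\langle J\Delta_T,\Delta_T\rangle\ge e^{2\beta\Lambda(T-t_0)}\langle J\Delta_{t_0},\Delta_{t_0}\rangle\ge c\,(\zeta-\zeta')^2\Lambda^{-2}\|x\|^{2\beta T}.
$$

So these values of $\zeta$ lie in an interval of length $C\Lambda\|x\|^{1-\beta T}$. By (11), $\mathbb P[G]\le C\Lambda\|x\|^{1-\beta T}$ for every input. Together with (10), this gives (13) for a small $\varepsilon$. We have proved the following.

**Theorem 2 (Critical sampling time).** *Let $\sigma$ be invertible, assume (19), and let $a$ be the largest real part of an eigenvalue of $A$. If $\delta<1/a$, there is a Markov policy whose S&H mode satisfies (2) for every $p>0$. If $\delta>1/a$, every $\delta$-control diverges from every initial state.*

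By Corollary 1, either outcome can occur at $\delta=1/a$.

The deadbeat policy is tuned to $\delta$. In [3], one policy is designed in continuous time and then used at all small sampling times. We next determine which designs permit this in the scalar case. Let $n=1$ and $\mu=-f-h$, where $h$ is locally Lipschitz and

$$
\frac{f'(x)}{\log|x|}\to a>0,\qquad\frac{\log|h(x)|}{\log|x|}\to\gamma\in[0,\infty),\qquad h(x)\operatorname{sgn}x\ge\log^2|x|\ \text{ for large }|x|. \tag{21}
$$

The ideal loop $dX_t=-h(X_t)\,dt+\sigma\,dW_t$ has the invariant density $\nu(x)\propto\exp(-2\sigma^{-2}\int_0^xh)$. Its noise floor is $\rho=\int|x|\,\nu(x)\,dx$.

Fix $\bar\delta>0$ and $0<\epsilon<a$. Hold the input $\mu(x)$ on $[0,\bar\delta]$, starting from a large $x>0$; negative $x$ are treated by reflection. With $\Lambda=\log x$, put

$$
\Omega_x=\Big\{\sup_{t\le\bar\delta}|\sigma W_t|\le\frac{h(x)}{4a\Lambda}\Big\},\qquad Y_t=x+\sigma W_t-X_t.
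$$

By (21), $\mathbb P[\Omega_x^c]\le2e^{-c\Lambda^2}$, which decays faster than any power of $x$. The drift of $X$ is $-\dot Y_t$. While $X_t\in[x/2,3x/2]$,

$$
\dot Y_t=h(x)+\lambda_t(Y_t-\sigma W_t),\qquad(a-\epsilon)\Lambda\le\lambda_t\le(a+\epsilon)\Lambda,
$$

where $\lambda_t=g(x,X_t)$. On $\Omega_x$, we have $|\lambda_t\sigma W_t|\le h(x)/2$. Hence, on this event and until $X$ leaves the interval,

$$
\dot Y_t\ge\frac{h(x)}2,\qquad\frac{h(x)}2\int_0^tx^{(a-\epsilon)v}dv\le Y_t\le\frac{3h(x)}2\int_0^tx^{(a+\epsilon)v}dv. \tag{22}
$$

Suppose first that $a\delta>1-\gamma$. Take $\bar\delta=\delta$, and choose $\epsilon,\eta$ with $\gamma+(a-\epsilon)T>1$ for $T=\delta-\eta$. On $G\cap\Omega_x$, (11) and (22) would give

$$
x/2\ge x-X_T=Y_T-\sigma W_T\ge x^{\gamma+(a-\epsilon)T+o(1)},
$$

which is impossible for large $x$. So $G\subset\Omega_x^c$, and (10) yields (13). By (S5), the sampled policy diverges.

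Suppose next that $a\bar\delta<1-\gamma$, and take $\gamma+(a+\epsilon)\bar\delta<1$. On $\Omega_x$, (22) gives $|X_t-x|=o(x)$ up to the exit time. Thus there is no exit before $\bar\delta$, and the drift stays at or below $-h(x)/2$.

For an even integer $q\ge2$, the Itô drift of $X_t^q$ is therefore at most $-2x^{q-1}$ on $\Omega_x$ when $x$ is large, because $h(x)\to\infty$. By (18), its second moment is bounded by a polynomial in $|x|$. By the Cauchy–Schwarz inequality, $\Omega_x^c$ contributes $o(1)$ to its expectation. Using (18) also for bounded $x$, we obtain

$$
\mathbb EX_t^q\le x^q+t\big(C_q-|x|^{q-1}\big),\qquad x\in\mathbb R,\ t\le\bar\delta. \tag{23}
$$

The same bound (18) gives a polynomial $P$ with

$$
\mathbb E|X_t-x|\le\sqrt t\,P(|x|),\qquad t\le\bar\delta. \tag{24}
$$

Let $\delta\le\bar\delta$. Since $f$ and $\mu$ are locally bounded and $\sigma\ne0$, the chain $X_{k\delta}$ has a transition density bounded below on compact sets. So it is irreducible and aperiodic, and compact sets are small. We use the ergodic theorem [14, Theorem 14.0.1]. It states that if the kernel $\mathcal P$ of such a chain satisfies $\mathcal PV\le V-F+C\mathbf 1_{\mathcal S}$, with finite $V\ge0$, $F\ge1$ and a small set $\mathcal S$, then there is a unique invariant law, $F$ is integrable for it, and the laws of the chain converge to it in $F$-weighted total variation from every initial state.

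By (23), this applies with $V=2x^q/\delta$ and $F=1+|x|^{q-1}$ for every even $q$. Hence all moments of $X_{k\delta}$ converge to those of an invariant law $\nu_\delta$. Integrating (23) at $t=\delta$ against $\nu_\delta$ gives

$$
\int|x|^{q-1}\,d\nu_\delta\le C_q,\qquad\delta\le\bar\delta. \tag{25}
$$

Between samples, (23) shows that the $q$-th moment increases by at most $C_q\bar\delta$. So the policy stabilizes (1) in every $p$-th mean.

It remains to identify the noise floor. For $\varphi\in\mathcal C_c^\infty$, the function $(f+u)\varphi'+\frac{\sigma^2}2\varphi''$ has Lipschitz constant at most $C(1+|u|)$. Itô's rule and (24) give

$$
\Big|\frac{\mathbb E\varphi(X_\delta)-\varphi(x)}\delta-\Big(\frac{\sigma^2}2\varphi''-h\varphi'\Big)(x)\Big|\le C\sqrt\delta\,(1+|\mu(x)|)\,P(|x|).
$$

Integrate against $\nu_\delta$ and use (25). Every weak limit $\tilde\nu$ of the tight family $\nu_\delta$, as $\delta\to0$, solves $(\frac{\sigma^2}2\tilde\nu'+h\tilde\nu)'=0$ in distributions. It thus has a density $\nu(x)(c_1+c_2\int_0^x1/\nu)$. Nonnegativity at both ends of the line forces $c_2=0$, so $\tilde\nu=\nu$. By (25), $\int|x|\,d\nu_\delta\to\rho$. Finally, (24) and (25) show that, for large times, $\mathbb E|X_t|$ varies by at most $C\sqrt\delta$ within a step. This proves our last result.

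**Theorem 3 (Decay versus sampling time).** *Let $n=1$, and apply the policy $\mu=-f-h$ in S&H mode, where $h$ is locally Lipschitz and (21) holds.*

1. *If $a\delta<1-\gamma$, the policy stabilizes (1) in every $p$-th mean. Moreover, for $\gamma<1$,*
$$
\lim_{\delta\to0}\ \sup_{x_0}\ \limsup_{t\to\infty}\big|\mathbb E|X_t|-\rho\big|=0.
$$
2. *If $a\delta>1-\gamma$, the policy diverges from every initial state.*

**Remark 5.** For $L(x)=x^2$, the generator of the ideal loop gives $-2xh(x)+\sigma^2$. Decay that is at least quadratic, as required in [3], forces $\gamma\ge1$, and these policies fail at every sampling time. In contrast, a single policy with $h(x)=\operatorname{sgn}(x)\log^2|x|$ for large $|x|$ works for all $\delta<1/a$. By Theorem 2, no controller works for $\delta>1/a$.

We have not treated underactuated systems, drifts with contracting directions at infinity, or state-dependent noise. For the bounded noise models discussed in [3], the escape estimate (9) fails. Whether the same barrier governs their stabilization from large initial states is not settled here.
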